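\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand\tr[1]{\lvert#1\rvert}
\newcommand\ty[1]{\lVert#1\rVert}
\newcommand\dk[1]{\mathsf{#1}}
\newcommand\lv[1]{\mathit{#1}}
\newcommand\rw{\hookrightarrow}
\newcommand\of{\!:\!}
\newcommand\Type{\dk{Type}}
\newcommand\dL{\dk{L}}
\newcommand\dU{\dk{U}}

\begin{document}
\title{A Simpler Soundness Proof for Encoding Lean$^-$ in Dedukti,
Assuming Unique Sorts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Simpler Soundness Proof for Encoding Lean$^-$ in Dedukti}
\institute{}
\maketitle

\begin{abstract}
Blanqui and Vaishnav translate Lean$^-$, a large fragment of Lean's type
theory, into Dedukti, and show that typing is preserved if types are
unique up to conversion and universes are injective. We give a shorter,
self-contained proof from the weaker assumption that sorts are unique up
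to level equivalence, with projections and computation rules read as in
their proof. It needs no confluence, termination or model of the rewrite
rules. It covers their Dedukti theory as printed, whose conversion turns
out to be total. Once two rules are corrected, it also covers the
stricter reading in which conversions must respect the intended priority
between rules.
\end{abstract}

\section{Introduction}

A theorem formalized in one proof assistant can rarely be used in
another. One remedy is to translate libraries into a common logical
framework such as Dedukti, the $\lambda\Pi$-calculus modulo rewriting
\cite{CD}. The first requirement on such a translation is soundness:
well-typed terms must be sent to well-typed terms.

Blanqui and Vaishnav \cite{BV} define a translation of this kind for
Lean$^-$, that is, Lean without proof irrelevance, unit $\eta$ and K-like
reduction \cite{Vai}. Their main result \cite[Theorem 4]{BV} is its
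soundness, assuming convertibility of the types of a term and injectivity
of universes. For universe levels, their proof combines G\'eran's theory
of canonical forms \cite{Ger26} with confluence, termination, a
set-theoretic model of the rewrite rules and an injective
back-translation. For terms, it goes through twelve auxiliary facts and a
separate case for each computation rule of Lean.

This paper proves the theorem for the same translation with fewer means.
For levels, we run the rules and follow one invariant. For terms, one
observation covers weakening, context conversion, substitution of terms
and of levels, and independence from the choices made by the translation.
All the computation rules on constants form a single case. We assume only
uniqueness of sorts, and use no metatheory of Dedukti.

Two remarks are needed on the statement. First, projections carry their
parameters and computation rules apply to well-typed arguments, as they
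implicitly do in the proof of \cite{BV} (Section~\ref{sec-other}).
Second, the rules printed in \cite{BV} make all Dedukti terms convertible
if their priority is ignored, and two of them contain slips. We correct
the slips and never use this collapse. The statement for the printed
theory then follows from ours (Corollary~\ref{cor}).

\subsection{Pure Type Systems with universe polymorphism}

Levels, terms and contexts are given by
\begin{align*}
l&::=\alpha\mid 0\mid \lv{s}\,l\mid \lv{max}\,l\,l\mid \lv{imax}\,l\,l\\
t&::=x[\vec l]\mid U_l\mid t\,t\mid\lambda x\of t,t\mid\Pi x\of t,t\\
\Gamma&::=\emptyset\mid\Gamma,\alpha\mid\Gamma,x[\vec\alpha]\of A
 \mid\Gamma,(\Theta\triangleright p\equiv q:T).
\end{align*}
We write $x$ for $x[\,]$, and $\Theta$ for a list of level variables and
declarations $x\of A$. Level variables are recorded in contexts because
Dedukti needs them to be declared. A judgment only mentions variables of
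its context, and declared names are fresh. Levels are evaluated in
$\mathbb N$, with $\lv{imax}\,i\,j$ equal to $0$ if $j=0$ and to
$\max(i,j)$ otherwise. We write $l\simeq m$ if $l$ and $m$ agree under
all valuations.

If $\Gamma\vdash A:U_l$, we call $l$ \emph{a level of} $A$, and we write
$\Gamma\vdash A$ if $A$ has a level. The empty context is well formed,
and the three extensions above have as respective premises
$\vdash\Gamma$, $\ \Gamma,\vec\alpha\vdash A$, and
$\Gamma,\Theta\vdash p,q:T$. The typing rules are the following, where
the boxed premises are to be ignored for now.
\begin{gather*}
\frac{\vdash\Gamma}{\Gamma\vdash U_l:U_{\lv{s}\,l}}\,\text{(sort)}\qquad
\frac{\Gamma\vdash A:U_l\quad\Gamma,x\of A\vdash B:U_m}
 {\Gamma\vdash\Pi x\of A,B:U_{\lv{imax}\,l\,m}}\,\text{(prod)}\\[1mm]
\frac{\vdash\Gamma\quad x[\vec\alpha]\of A\in\Gamma\quad
 \boxed{\Gamma\vdash A[\vec\alpha/\vec l]}}
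 {\Gamma\vdash x[\vec l]:A[\vec\alpha/\vec l]}\,\text{(var)}\\[1mm]
\frac{\Gamma,x\of A\vdash t:B\quad\Gamma\vdash\Pi x\of A,B}
 {\Gamma\vdash\lambda x\of A,t:\Pi x\of A,B}\,\text{(lam)}\\[1mm]
\frac{\Gamma\vdash t:\Pi x\of A,B\quad\Gamma\vdash u:A\quad
 \boxed{\Gamma\vdash B[x/u]}}{\Gamma\vdash t\,u:B[x/u]}\,\text{(app)}\\[1mm]
\frac{\Gamma\vdash t:A\quad\Gamma\vdash A\equiv B:U_l\quad
 \boxed{\Gamma\vdash B}}{\Gamma\vdash t:B}\,\text{(conv)}
\end{gather*}
The judgment $\Gamma\vdash t\equiv u:A$ has the usual rules of
reflexivity, symmetry, transitivity, conversion of $A$, congruence for
application, $\lambda$ and $\Pi$, and typed $\beta$ and $\eta$. It has
two more:
\begin{description}
\item[(lvl)] $\Gamma\vdash U_l\equiv U_m:U_{\lv{s}\,l}$ if $\vdash\Gamma$
and $l\simeq m$;
\item[(eq)] $\Gamma\vdash p\sigma\equiv q\sigma:T\sigma$ if
$\Gamma=\Gamma',(\Theta\triangleright p\equiv q:T),\Gamma''$, the domain
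of $\sigma$ is the set of variables of $\Theta$, and
$\Gamma\vdash\sigma:(\Gamma',\Theta)$.
\end{description}
Here $\Delta\vdash\sigma:\Gamma$ means the following. The context
$\Delta$ is well formed. The substitution $\sigma$ sends some level
variables of $\Gamma$ to levels over $\Delta$, and some variables
$x\of A$ of $\Gamma$ to terms with $\Delta\vdash x\sigma:A\sigma$. Every
other entry $e$ of $\Gamma$ occurs in $\Delta$ as $e\sigma$. By the usual
induction, judgments are stable under such substitutions. Weakening is
the case of the empty substitution, and conversion of the type of $x$ in
the context is the case $\sigma=[x/x]$.

Write $\Vdash$ for the context and typing judgments derived \emph{with}
the boxed premises. The equality in (conv) is then a side condition,
still derived in $\vdash$.

\begin{lemma}\label{lem-box}
If $\vdash\Gamma$ then $\Vdash\Gamma$. If $\Gamma\vdash t:A$ then
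$\Gamma\Vdash t:A$. If $\Gamma\vdash t\equiv u:A$ then
$\Gamma\Vdash t:A$ and $\Gamma\Vdash u:A$.
\end{lemma}

This is the textbook argument that both sides of an equality are well
typed. It is written out after the references.

\subsection{Lean's other constructions}\label{sec-other}

Axioms, inductive types, constructors, recursors, projections and the
constants for quotients are declarations. The equations allowed in a
context are the generic forms of Lean's computation rules \cite{BV,Car19}:
\begin{itemize}
\item $x[\vec\alpha]\equiv t$ for a definition;
\item the rule of a recursor on each constructor, and that of $\dk{lift}$
on $\dk{class}$;
\item for a structure with $n\ge1$ fields, omitting levels and parameters,
\begin{gather*}
\dk{prj}^i(\dk{mk}\,\vec x)\equiv x_i,\qquad
\dk{mk}\,(\dk{prj}^1v)\dots(\dk{prj}^nv)\equiv v,\\
\dk{rec}\,Q\,h\,v\equiv h\,(\dk{prj}^1v)\dots(\dk{prj}^nv).
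\end{gather*}
\end{itemize}
In this order, both sides of each equation are typable from the entries
before it. For $n=0$, the second equation on structures would be unit
$\eta$, which Lean$^-$ excludes.

This presentation fixes two points. A projection $v.i$ stands for
$\dk{prj}^i[\vec l]\,\vec t\,v$, as in the proof of \cite{BV}; the
translation needs these parameters in any case. Also, the arguments of a
projection or of a computation rule must have their declared types. The
rules displayed in \cite{BV} only ask for a typing of the structure or of
the redex, but the proof there needs the full premises as well, in order
to type $\dk{prj}^i[\vec l]\,\vec t\,v$ and the right-hand sides.

\subsection{Dedukti}

Dedukti is the $\lambda\Pi$-calculus, with sorts $\Type$ and $\dk{Kind}$,
whose contexts may contain rewrite rules. As in \cite{BV}, rules are
subject to syntactic conditions only, and conversion is the untyped
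congruence generated by $\beta$, $\eta$ and the rules. The conversion
rule passes from $M:T$ to $M:T'$ when $T'$ is convertible to $T$ and is
itself typed by a sort. We write $\vdash_D$ for typing in Dedukti.

\section{Proof overview}

From now on we assume \emph{uniqueness of sorts}:
\begin{equation}\tag{S}\label{S}
\Gamma\vdash A:U_l\ \text{ and }\ \Gamma\vdash A:U_m
\quad\text{imply}\quad l\simeq m.
\end{equation}
This follows from the assumptions of \cite{BV}: convertibility of types
gives $U_l\equiv U_m$, and injectivity gives $l\simeq m$. We only use it
in prefixes of the given context extended with variables, so the proof
also applies to subsystems that satisfy it.

The translation copies a term and inserts levels of some of its subterms.
By (\ref{S}), these levels are determined up to $\simeq$, and Dedukti
identifies equivalent levels (Section~\ref{sec-lvl}). Hence the
translation commutes with substitution up to conversion
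(Section~\ref{sec-poly}), and so it preserves equality
(Section~\ref{sec-eq}). Each of the six typing rules can then be replayed
in Dedukti, the boxed premises supplying the well-formed types required
by the conversion rule (Section~\ref{sec-sound}).

\section{Dedukti theory for PTS constructions}

Let $\Sigma_0$ be the theory $\Sigma_U,\Sigma_{poly},\Sigma_P$ of
\cite{BV}, with the two corrections of Section~\ref{sec-lvl}. It declares
a type $\dk N$ of unary numerals, a type $\dL$ with operations
$\dk{zero}$, $\dk{succ}$, $\dk{max}$ and $\dk{imax}$, and
\begin{gather*}
\dk v:\dL\to\dk N\to\dL,\qquad\dk{inst}:\dL\to\dL,\qquad\dU:\dL\to\Type,\\
\varepsilon:\Pi a\of\dL,\dU\,a\to\Type,\qquad
\dk u:\Pi a\of\dL,\dU(\dk{succ}\,a),\\
\pi:\Pi a\of\dL,\Pi b\of\dL,\Pi X\of\dU\,a,
 (\varepsilon\,a\,X\to\dU\,b)\to\dU(\dk{imax}\,a\,b),\\
\varepsilon\,\_\,(\dk u\,a)\rw\dU\,a,\qquad
\varepsilon\,\_\,(\pi\,a\,b\,X\,Y)\rw
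 \Pi x\of\varepsilon\,a\,X,\ \varepsilon\,b\,(Y\,x).
\end{gather*}

\begin{definition}[Translation \cite{BV}]\label{def-tr}
Give each level variable $\alpha$ its own numeral $\iota_\alpha$. Put
$\tr\alpha=\dk v\,\alpha\,\iota_\alpha$, and translate the four level
operations by $\dk{zero}$, $\dk{succ}$, $\dk{max}$ and $\dk{imax}$. A
\emph{sorting function} $\chi$ selects a level $\chi_\Gamma(A)$ of $A$
whenever $\Gamma\vdash A$. Given $\chi$, typable terms are translated by
\begin{gather*}
\tr{x[l_1,\dots,l_n]}_\Gamma
 =x\,(\dk{inst}\,\tr{l_1})\dots(\dk{inst}\,\tr{l_n}),\qquad
\tr{U_l}_\Gamma=\dk u\,\tr l,\\
\tr{t\,u}_\Gamma=\tr t_\Gamma\,\tr u_\Gamma,\qquad
\tr{\lambda x\of A,t}_\Gamma=\lambda x\of\ty A_\Gamma,\tr t_{\Gamma,x:A},\\
\tr{\Pi x\of A,B}_\Gamma=\pi\,\tr{\chi_\Gamma(A)}\,
 \tr{\chi_{\Gamma,x:A}(B)}\,\tr A_\Gamma\,
 (\lambda x\of\ty A_\Gamma,\tr B_{\Gamma,x:A}),
\end{gather*}
and types by
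$\ty A_\Gamma=\varepsilon\,\tr{\chi_\Gamma(A)}\,\tr A_\Gamma$. Contexts
are translated entry by entry. After a prefix $\Gamma$, the entry
$\alpha$ becomes $\alpha\of\dL$, the entry $x[\vec\alpha]\of A$ becomes
$x:\Pi\vec\alpha\of\dL,\ty A_{\Gamma,\vec\alpha}$, and an equation
becomes a rewrite rule (Section~\ref{sec-eq}).
\end{definition}

\section{Dedukti theory for universe levels}\label{sec-lvl}

The rules of $\Sigma_U$ evaluate a level to $\dk{Max}\,E$, where $E$ is a
list of terms $\dk{cst}\,G\,k$ and $\dk{var}\,G\,i\,k$. Here $i$ and $k$
are numerals, and the \emph{guard} $G$ is a set of numerals, stored as an
increasing list. These terms are sorted lexicographically, with
$\dk{cst}$ before $\dk{var}$. The theory contains the ordinary
structurally recursive programs for Booleans, comparison, union,
inclusion, folding, and insertion $\dk{add}$ into a strictly sorted list.
With type and comparison arguments left implicit, and folds carried out,
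its other rules give
\begin{align*}
\dk{var}\,G\,i\,k\preceq\dk{cst}\,H\,n&\rw\bot\\
\dk{cst}\,G\,k\preceq\dk{cst}\,H\,n&\rw H\subseteq G\wedge k\le n\\
\dk{cst}\,G\,k\preceq\dk{var}\,H\,j\,n&\rw H\subseteq G\wedge k\le n+1\\
\dk{var}\,G\,i\,k\preceq\dk{var}\,H\,j\,n&\rw
 H\subseteq G\wedge i=j\wedge k\le n\\
\dk{Add}\,\omega\,[\,]&\rw[\omega]\\
\dk{Add}\,\omega\,(\omega'::E)&\rw
 \text{if }\omega\preceq\omega'\text{ then }\omega'::E\\
&\qquad\text{else if }\omega'\preceq\omega\text{ then }
 \underline{\dk{Add}}\,\omega\,E\\
&\qquad\text{else }\dk{add}\,\omega'\,(\dk{Add}\,\omega\,E)\\
\dk{zero}&\rw\dk{Max}\,[\,]\\
\dk{succ}\,(\dk{Max}\,E)&\rw^*
 \dk{Max}\,(\dk{Add}\,(\dk{cst}\,\emptyset\,1)\,E^+)\\
\dk{max}\,(\dk{Max}\,E)\,(\dk{Max}\,F)&\rw^*\dk{Max}\,(E\oplus F)\\
\dk{imax}\,(\dk{Max}\,E)\,(\dk{Max}\,F)&\rw^*
 \dk{Max}\,((E\otimes F)\oplus F).
\end{align*}
The list $E^+$ is $E$ with every last argument incremented. The term
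$E\oplus F$ inserts the elements of $E$ into $F$ one at a time by
$\dk{Add}$. The list $E\otimes F$ contains, for each $\omega\in E$ and
$\omega'\in F$, a copy of $\omega$ whose guard is enlarged by that of
$\omega'$. Variables are evaluated by a rule of $\Sigma_{poly}$:
\begin{equation}\tag{v-var}\label{vvar}
\dk v\,\_\,i\rw\dk{Max}\,[\dk{var}\,\underline{\{i\}}\,i\,0].
\end{equation}

The two corrections are underlined: \cite{BV} has $\dk{add}$ and
$\emptyset$ in these places. With the printed rules, the equivalent
levels $\max(\alpha+2,\max(2,\alpha))$ and $\alpha+2$ evaluate to the
different lists
$[\dk{var}\,\emptyset\,\iota_\alpha\,0,\
\dk{var}\,\emptyset\,\iota_\alpha\,2]$ and
$[\dk{var}\,\emptyset\,\iota_\alpha\,2]$, whereas the inequivalent levels
$\max(1,\alpha)$ and $\alpha$ evaluate to the same list.

\begin{lemma}\label{lem-lvl}
If $l\simeq m$, then $\tr l$ and $\tr m$ have a common reduct, reached by
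applying (\ref{vvar}) to subterms $\tr\alpha$ only.
\end{lemma}

\begin{proof}
Identify $\alpha$ with $\iota_\alpha$. A \emph{sublevel} is a term
$\dk{cst}\,G\,k$ with $k\ge1$ or $\dk{var}\,G\,i\,k$ with $i\in G$. It is
\emph{active} under a valuation $\xi$ if $\xi$ is positive on $G$. Its
value is then the positive number $k$, respectively $\xi(i)+k$, and is
$0$ otherwise. The value of a list of sublevels is the largest value of
an element, or $0$ for the empty list. Steps (a) and (b) are G\'eran's
argument \cite[Lemma 36]{Ger23}.

\smallskip\noindent
(a) \emph{A sublevel $\omega$ is bounded by a list $F$ under all
valuations iff $\omega\preceq\omega'$ for some $\omega'\in F$.}
If $\omega\preceq\omega'$ and $\omega$ is active, then so is $\omega'$,
and the inequality of values is read off the rules, using $\xi(j)\ge1$ in
the third. Conversely, let $\xi$ be $1$ on the guard $G$ of $\omega$ and
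$0$ elsewhere, except that, if $\omega=\dk{var}\,G\,i\,k$, we take
$\xi(i)$ positive and larger than $n+1$ for every last argument $n$ in
$F$. Some $\omega'\in F$ has at least the value of $\omega$. It is then
active, so its guard $H$ is included in $G$. If $\omega=\dk{cst}\,G\,k$,
the value of $\omega'$ is $n$ or $n+1$ according to its form, and so
$\omega\preceq\omega'$. If $\omega=\dk{var}\,G\,i\,k$, the choice of
$\xi(i)$ forces $\omega'=\dk{var}\,H\,i\,n$ with $k\le n$.

In particular $\preceq$ is the pointwise preorder, and its rules show
that it is antisymmetric. Call a list of sublevels \emph{canonical} if it
is a strictly sorted antichain.

\smallskip\noindent
(b) \emph{Canonical lists $E$ and $F$ with the same values are equal.}
For $\omega\in E$, (a) gives $\omega\preceq\omega'\preceq\omega''$ with
$\omega'\in F$ and $\omega''\in E$. Then $\omega=\omega''$, whence
$\omega=\omega'\in F$. By symmetry the lists have the same elements, and
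both are sorted.

\smallskip\noindent
(c) \emph{Each $\tr l$ reduces to $\dk{Max}\,E$ for a canonical $E$ with
the values of $l$.}
By induction on a canonical list $F$, the term $\dk{Add}\,\omega\,F$
reduces to the sorted list of the maximal elements of $F\cup\{\omega\}$.
This list is canonical and has the values of $\omega::F$. Now argue by
induction on $l$. Variables, $0$ and $\lv{max}$ are immediate. For the
successor, $E^+$ is canonical because incrementing changes neither order.
It has the value of $E$ plus one if some element is active, and
$\dk{cst}\,\emptyset\,1$ supplies the value $1$ if none is. For
$\lv{imax}$, the list $E\otimes F$ has the value of $E$ if some element
of $F$ is active, that is, if $F$ has a positive value, and has value $0$
otherwise.

The lemma follows from (c) and (b).\qed
\end{proof}

\section{Dedukti theory for universe polymorphism}\label{sec-poly}

The other rule of $\Sigma_{poly}$, meant to take priority over
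(\ref{vvar}), is
\begin{equation}\tag{v-inst}\label{vinst}
\dk v\,(\dk{inst}\,a)\,\_\rw a.
\end{equation}
Conversion as defined in \cite{BV} ignores priorities. Since
$\dk v\,(\dk{inst}\,M)\,0$ reduces both to $M$ and to a fixed closed
term, it relates any two terms. We therefore work with a smaller
relation. Write $M\sim N$ if $M$ and $N$ are connected by $\beta$-,
$\eta$- and rewrite steps in which \emph{(\ref{vvar}) is applied only
when its first argument is a level variable free in the whole term}. The
two rules for $\dk v$ then never compete. The relation $\sim$ is
compatible with application and with binders of term variables. Until
Corollary~\ref{cor}, the conversion rule of $\vdash_D$ is restricted to
$\sim$.

Write $M\approx N$ if $N$ results from $M$ by repeatedly replacing a
subterm $\tr l$ with $\tr m$, where $l\simeq m$. A \emph{variant} of
$\tr t_\Gamma$ or $\ty t_\Gamma$ is any term produced by
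Definition~\ref{def-tr} when each call $\chi_{\Gamma,\Theta}(B)$ may
return any level of $B$ in $\Gamma,\Theta$, independently of the other
calls. Two variants differ only in the results of these calls. So
(\ref{S}) and Lemma~\ref{lem-lvl} give:
\begin{equation}\tag{V}\label{V}
\text{any two variants are related by $\approx$, and hence by $\sim$.}
\end{equation}

For $\Delta\vdash\sigma:\Gamma$, let $\tr\sigma$ be the Dedukti
substitution with the same domain that sends $\alpha$ to
$\dk{inst}\,\tr{\alpha\sigma}$ and $x$ to $\tr{x\sigma}_\Delta$.

\begin{lemma}\label{lem-sub}
If $t$ is typable in $\Gamma$ and $\Delta\vdash\sigma:\Gamma$, then
$\tr t_\Gamma\tr\sigma\sim\tr{t\sigma}_\Delta$. If moreover
$\Gamma\vdash t$, then $\ty t_\Gamma\tr\sigma\sim\ty{t\sigma}_\Delta$.
\end{lemma}

\begin{proof}
On the left, reduce every level $\tr l\tr\sigma$ to $\tr{l\sigma}$ by
(\ref{vinst}). The result is a variant of the right-hand side. Indeed, if
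$l$ is a level of a subterm $B$ in $\Gamma,\Theta$, then $l\sigma$ is a
level of $B\sigma$ in $\Delta,\Theta\sigma$, by substitution. The levels
chosen inside a copy of $\tr{x\sigma}_\Delta$ remain valid under the
binders $\Theta\sigma$ above that copy, by weakening. Conclude by
(\ref{V}).\qed
\end{proof}

\section{Dedukti theory for the remaining constructions}\label{sec-eq}

An equation $\Theta\triangleright p\equiv q:T$ becomes the rule
$\tr p\rw\tr q$, with the variables of $\Theta$ as pattern variables,
after two simplifications. Arguments $\dk{inst}\,\tr\alpha$ with $\alpha$
in $\Theta$ may be written $\alpha$, and redundant subterms of the
left-hand side may be replaced by fresh variables. All the rules of
\cite[Section 6]{BV} have this form. For a definition, we get
$x\,\vec\alpha\rw\tr t$.

\begin{lemma}\label{lem-eq}
If $\Gamma\vdash t\equiv u:A$, then $\tr t_\Gamma\sim\tr u_\Gamma$. If
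moreover $A$ is a sort, then
$\tr{\chi_\Gamma(t)}\sim\tr{\chi_\Gamma(u)}$ and
$\ty t_\Gamma\sim\ty u_\Gamma$.
\end{lemma}

\begin{proof}
Both $t$ and $u$ have type $A$ by Lemma~\ref{lem-box}. So their
translations are defined, and the second claim follows from the first by
(\ref{S}) and Lemma~\ref{lem-lvl}. We prove the first by induction on the
derivation. Reflexivity, symmetry, transitivity and conversion of $A$ are
immediate, and (lvl) is Lemma~\ref{lem-lvl}.

In a congruence rule, the two translations have the same shape, and the
two claims of the induction hypothesis relate their components. Under a
binder, Lemma~\ref{lem-sub} with $\sigma=[x/x]$ moves the second body to
its own context. A $\beta$- or $\eta$-redex is translated to a redex of
the same kind: contract it and apply Lemma~\ref{lem-sub}, with the
substitution of the argument or the empty one respectively.

For (eq), note that $(\dk{inst}\,\tr\alpha)\tr\sigma$ reduces by
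(\ref{vinst}) to $\dk{inst}\,\tr{\alpha\sigma}$, the image of $\alpha$
under $\tr\sigma$. Hence $\tr p\tr\sigma$ and $\tr q\tr\sigma$ reduce to
the two sides of an instance of the rule, in which each fresh variable
stands for the subterm it replaced. By Lemma~\ref{lem-sub},
$\tr{p\sigma}\sim\tr p\tr\sigma\sim\tr q\tr\sigma\sim\tr{q\sigma}$.\qed
\end{proof}

\section{Soundness of the translation}\label{sec-sound}

\begin{theorem}\label{thm}
Assume (\ref{S}), and let $\Gamma\vdash t:A$ in Lean$^-$ as presented in
Section~1. For every sorting function $\chi$,
\[\Sigma_0,\tr\Gamma^\chi\vdash_D\tr t^\chi_\Gamma:\ty A^\chi_\Gamma,\]
with all conversions in $\sim$. For every other sorting function $\chi'$,
we have $\tr t^{\chi'}_\Gamma\approx\tr t^\chi_\Gamma$,
$\ty A^{\chi'}_\Gamma\approx\ty A^\chi_\Gamma$ and, entry by entry,
$\tr\Gamma^{\chi'}\approx\tr\Gamma^\chi$.
\end{theorem}

\begin{proof}
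The second claim is (\ref{V}). For the first, Lemma~\ref{lem-box} lets us
argue by induction on $\Vdash$-derivations. We show at the same time that
$\Sigma_0,\tr\Gamma$ is well formed if $\Vdash\Gamma$. Every typing
derivation contains a derivation of its context, so the Dedukti contexts
below are well formed, and we leave them implicit. In them, $\tr l:\dL$
and $\dU\tr l:\Type$. We use three remarks.
\begin{enumerate}
\item[(a)] If $B$ has level $l$ and $\tr B:\dU\tr l$, then
$\tr B:\dU\tr{\chi(B)}$ by (\ref{S}) and Lemma~\ref{lem-lvl}, and so
$\ty B:\Type$. This applies to a sort, since
$\dk u\tr l:\dU\tr{\lv{s}\,l}$. Thus $\ty{U_l}:\Type$, and also
$\ty{U_l}\rw\dU\tr l$.
\item[(b)] For a proper subderivation of $B:U_l$, the induction
hypothesis and (a) therefore give $\tr B:\dU\tr{\chi(B)}$ and
$\ty B:\Type$.
\item[(c)] A derivation that $\Pi x\of B,C$ is a type contains
derivations that $B$ and $C$ are types. If it is a proper subderivation,
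then $\ty{\Pi x\of B,C}$ and $\Pi x\of\ty B,\ty C$ both have type $\Type$
by (b). The first reduces to the second, so they have the same
inhabitants.
\end{enumerate}
For contexts, (b) and the product rule justify a declaration
$x:\Pi\vec\alpha\of\dL,\ty B$. Level variables and rewrite rules need no
check.

In every typing rule, the type $A$ of the conclusion is a sort or is a
type by a premise. So $\ty A:\Type$ by (a) or (b), and it suffices to
give $\tr t$ some type $T\sim\ty A$.
\begin{description}
\item[(sort)] For $t=U_l$, take $T=\dU\tr{\lv{s}\,l}$.
\item[(prod)] For $t=\Pi x\of B,C$, the arguments of $\pi$ have the
expected types by (b). This gives
$T=\dU\tr{\lv{imax}\,\chi(B)\,\chi(C)}$, and $T\sim\ty A$ by (\ref{S})
and Lemma~\ref{lem-lvl}.
\item[(var)] For $t=x[\vec l]$, with $x[\vec\alpha]\of B$ declared after
$\Gamma'$, we get $T=\ty B_{\Gamma',\vec\alpha}\tr\sigma$, where
$\sigma=[\vec\alpha/\vec l]$. Apply Lemma~\ref{lem-sub}.
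\item[(lam)] For $A=\Pi x\of B,C$, the induction hypothesis and (c) give
$T=\Pi x\of\ty B,\ty C$.
\item[(app)] Let $t=f\,u$. The last rule of the premise
$f:\Pi x\of B,C$ has a premise saying that this product is a type. So
$\tr f:\Pi x\of\ty B,\ty C$ by (c), and $T=\ty C[x/\tr u]$. Apply
Lemma~\ref{lem-sub}.
\item[(conv)] The induction hypothesis gives $T=\ty B$, where
$\Gamma\vdash B\equiv A:U_l$. Apply Lemma~\ref{lem-eq}.\qed
\end{description}
\end{proof}

\begin{corollary}[{\cite[Theorem 4]{BV}}]\label{cor}
Assume convertibility of types and injectivity of universes, or just
(\ref{S}). Then both claims of Theorem~\ref{thm} hold with unrestricted
conversion, for the corrected rules and for the rules printed in
\cite{BV}.
\end{corollary}

\begin{proof}
The two theories have the same declarations. In both, unrestricted
conversion is total, so it contains $\sim$ and the derivation of
Theorem~\ref{thm} remains valid. The translated axioms, inductive types
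and recursors, which \cite{BV} counts as part of the theory, form here
the beginning of $\tr\Gamma$.\qed
\end{proof}

The assumption (\ref{S}) cannot be weakened, because the second claim of
the theorem implies it. If $l$ and $m$ are levels of $A$ in $\Gamma$,
take sorting functions that select them and compare the two translations
of $\Gamma,x\of A$. This yields $\tr l\approx\tr m$, whence $l\simeq m$.

\section{Related work}

In \cite{CD}, Cousineau and Dowek encoded functional pure type systems.
The order of the argument above, from substitution to conversion to
typing, is theirs.

In \cite{WST}, Winterhalter, Sozeau and Tabareau eliminated equality
reflection by giving a term many translations and relating any two of
them. Our variants are an elementary instance of this idea. In
\cite{FW}, Felicissimo and Winterhalter proved an encoding of cumulative
universes sound by means of an inverse translation. In \cite{CS}, Coquand
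and Sterbac used coherence lemmas, after Streicher, to relate Russell and
Tarski universes. Their target has a typed equality, and they rely on
injectivity of products.

In \cite{Ger23,Ger26}, G\'eran introduced sublevels, their order and the
canonical form, and in \cite{Ger23} a rewrite system on sorted lists of
sublevels with numbered variables. The test valuations in the proof of
Lemma~\ref{lem-lvl}, and the way uniqueness follows from them, are his.
We do not need his derivation of canonical forms from algebraic
identities, since the rules of $\Sigma_U$ produce them.

In \cite{Car24}, Carneiro formalized Lean's type theory over an
environment of constants and typed equations, a device that we borrow.
Adding redundant premises to make an induction go through is folklore, and
is done in \cite{BV} for applications and projections.

The translation, the Dedukti theory and the theorem are due to Blanqui
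and Vaishnav \cite{BV}. Our proof differs from theirs in three ways.
Lemma~\ref{lem-lvl} exhibits one reduction sequence, which removes
confluence, termination, the model and the back-translation; the converse
of that lemma, which they also state for $\Sigma_U$, plays no role in
soundness. Observation (\ref{V}) replaces their separate treatments of
substitution, weakening and change of context. Finally,
Lemma~\ref{lem-sub} includes level substitution, so that polymorphic
constants and definitions, which their detailed proof does not spell out,
need no additional case.

\section{Conclusion and future work}

Under uniqueness of sorts, the soundness of the translation of Lean$^-$
rests on two facts: equivalent levels evaluate to the same list, and any
level of a type may be used in translating it. We have not proved
(\ref{S}), which remains an assumption, as the stronger properties do in
\cite{BV}. The method of \cite{CCF} establishes properties of this kind
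for related theories. We have not studied conservativity, nor whether a
given Dedukti checker finds all the conversions used here.

\bigskip\noindent{\bf Proof of Lemma \ref{lem-box}:}
\begin{proof}
Clearly $\Vdash$ is included in $\vdash$. It is stable under
substitutions $\Delta\Vdash\sigma:\Gamma$, by the same induction as for
$\vdash$, carried out first for the empty substitution. The boxed
premises are handled by the induction hypothesis like the others, and the
side condition of (conv) by the stability of $\vdash$.

Inspection of the last rule shows that $\Gamma\Vdash t:A$ implies
$\Gamma\Vdash A$. Moreover, $\Gamma\Vdash\Pi x\of A,B$ implies
$\Gamma\Vdash A$ and $\Gamma,x\of A\Vdash B$, because its derivation ends
with (prod) followed by conversions. Hence the last premise of (var),
(app) and (lam) follows in $\Vdash$ from the others. For (var),
substitute in the derivation of $\Gamma',\vec\alpha\Vdash A$ contained in
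that of $\Vdash\Gamma$. For (app), substitute in
$\Gamma,x\of A\Vdash B$. For (lam), use (prod).

We now prove the three claims together by induction on
$\vdash$-derivations. The boxed premise of (conv) is given by the
induction hypothesis for its equality. This settles the context and
typing rules, as well as reflexivity, symmetry, transitivity and
conversion of the type of an equality. For (eq), substitute $\sigma$ in
the derivations of $\Gamma',\Theta\Vdash p,q:T$ contained in that of
$\Vdash\Gamma$. For $\eta$, type the expansion by weakening, (var), (app)
and (lam).

In the other rules, the left-hand side is typed directly by the typing
rules. Its type is thus a type for $\Vdash$, and may serve as the target
of (conv). The right-hand side is typed as follows.
\begin{itemize}
\item $(\lambda x\of A,t)\,u\equiv t[x/u]$: by substitution.
\item $U_l\equiv U_m$: by (sort), and (conv) along
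$U_{\lv{s}\,m}\equiv U_{\lv{s}\,l}$.
\item $t\,u\equiv t'\,u':B[x/u]$, from $t\equiv t':\Pi x\of A,B$ and
$u\equiv u':A$: by (app), and (conv) along
$B[x/u']\equiv(\lambda x\of A,B)\,u'\equiv(\lambda x\of A,B)\,u
\equiv B[x/u]$.
\item $\Pi x\of A,B\equiv\Pi x\of A',B'$, from $A\equiv A':U_l$ and
$\Gamma,x\of A\vdash B\equiv B':U_m$: weakening, (var) and (conv) give
$\Gamma,x\of A'\Vdash x:A$. So the substitution $[x/x]$ moves $B':U_m$ to
$\Gamma,x\of A'$, and (prod) applies.
\item $\lambda x\of A,t\equiv\lambda x\of A',t'$, from $A\equiv A':U_l$
and $\Gamma,x\of A\vdash t\equiv t':B$: move $t':B$ in the same way, and
apply (lam), then (conv) along $\Pi x\of A',B\equiv\Pi x\of A,B$.\qed
\end{itemize}
\end{proof}

\end{document}
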